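# Convergence and Divergence of GMRES(m) with Changing Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES(m), in exact arithmetic, when the inner product changes between restarts, as it does when left and right preconditioning are alternated. If the inner products are uniformly equivalent and the matrix is self-adjoint in each of them, we bound the asymptotic convergence factor in terms of $m$ and a set containing the spectrum, and nothing else. For a positive interval the bound is the Chebyshev bound for a fixed inner product, and it is sharp. It also holds for limited memory steepest descent on convex quadratics. Self-adjointness cannot be dropped. For every $m\ge3$ we construct a symmetric positive definite matrix and preconditioner for which left and right preconditioning each converge as fast as we please, while their alternation diverges for most initial vectors.

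**Keywords:** GMRES, restarting, preconditioning, weighted inner products, convergence estimates.

**AMS(MOS) classifications:** 65F10, 65F08, 31A15

## 1. Introduction.

GMRES(m), the restarted form of the method of Saad and Schultz [15], minimizes a norm of the residual over a Krylov space of dimension $m$ and then starts again. Strikwerda and Stodder [17] showed that it converges for all initial vectors exactly when no nonzero $v$ is orthogonal to $Av,\dots,A^mv$. To make stalling less likely, they proposed applying a preconditioner $B$ on the left and on the right in alternate cycles. They asserted that the convergence estimates for the two sides multiply, and that the method converges if no vector stalls both sides.

The difficulty is that a right cycle minimizes $\|r\|$ and a left cycle minimizes $\|B^{-1}r\|$. Passing from one norm to the other and back costs a factor $\operatorname{cond}(B)$, and the direct estimate proves nothing unless every pair of cycles can pay for this factor. Monotonicity is lost in the same way in the weighted GMRES method [6], [9], [4]. It is also lost in Fletcher's limited memory steepest descent method [7], which computes the polynomial for each cycle from the preceding cycle.

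In this paper we show that for self-adjoint problems the cost of changing the norm does not accumulate. Suppose that the matrix is self-adjoint in each inner product, that the norms agree to within a factor $\chi$, and that the spectrum lies in a positive interval with ratio of end points $\kappa$. Then for each $\varepsilon>0$ the residual after $k$ cycles satisfies
$$\|r^k\|\le C\chi^C\left[T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}+\varepsilon\right]^k\|r^0\|,$$
where $T_m$ is the Chebyshev polynomial. The constant $C$, which we do not compute, depends only on $m$, $\kappa$, and $\varepsilon$. The inner products may be chosen by any rule. The general estimate also allows bounded delays, and spectra in several intervals on both sides of the origin.

It follows that when $AB^{-1}$ and $B^{-1}A$ are both symmetric, the criterion of [17], with one correction, is necessary and sufficient for convergence. For general matrices both assertions of [17] are false. We show this for every $m\ge3$, with $A$ and $B$ symmetric and positive definite.

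The closest earlier results concern positive definite matrices and $m=1$. Raydan [14] proved convergence of the Barzilai-Borwein method, which has a delay of one step, by following the components of the residual along eigenvectors. Friedlander, Martínez, Molina, and Raydan [8] allowed bounded delays and inner products given by powers of the matrix. Dai and Yuan [3] alternated two such inner products, and Li and Sun [10] obtained the factor $1-1/\kappa$ for the Barzilai-Borwein method. We claim no priority for the positive definite case with $m=1$.

For Fletcher's method with general $m$, convergence is proved in [7] and $R$-linear convergence in [2]. We know of no earlier estimate with the Chebyshev factor for that method, or for GMRES(m) with changing inner products. The studies [11] and [16] compare left and right preconditioning when each is used by itself.

Our proof averages the roots of the residual polynomials over many cycles and studies the logarithmic potential of the average. Potentials of distributions of step lengths were used for gradient methods by Pronzato and Zhigljavsky [12]. The new ingredient is a sharp inequality for these potentials. Its proof draws on the comb maps described in [5] and on the treatment of spectral gaps by Christiansen, Simon, and Zinchenko [1].

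Section 2 describes the method. The inequality is proved in section 3 and the convergence estimate in section 4. Section 5 treats special cases, and section 6 treats left and right preconditioning. The examples, including the divergent one, are in section 7.

## 2. Description of the Method.

Let $M$ be a nonsingular $N\times N$ matrix, real or complex. Let $\mathcal P_m$ be the set of polynomials $p$ of degree at most $m$ with $p(0)=1$. Cycle $k$ uses an inner product with norm $\|\cdot\|_k$ and a delay $d_k$, where $0\le d_k\le\min(k,D)$. The residuals are given by
$$r^{k+1}=p_k(M)r^k,\qquad p_k\ \text{ minimizes }\ \|p(M)r^{k-d_k}\|_k\ \text{ over }\mathcal P_m. \tag{2.1}$$
The iteration stops if a residual is zero. Ordinary GMRES(m) has $D=0$ and a single inner product. We call $\limsup\|r^k\|^{1/k}$ the *convergence factor*.

For the system $Ax=b$ with preconditioner $B$, take $r=b-Ax$, $M=AB^{-1}$, and $D=0$. A right preconditioned cycle is (2.1) with the Euclidean norm. Since $p(B^{-1}A)B^{-1}r=B^{-1}p(M)r$, a left preconditioned cycle is (2.1) with the norm $\|B^{-1}\cdot\|$.

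The convergence estimate uses the following assumption. Multiplying a norm by a constant does not change (2.1), so the normalization is immaterial.

**(S)** *$M$ is self-adjoint in a reference inner product, with norm $\|\cdot\|$, and in the inner product of every cycle. Moreover, $\|v\|\le\|v\|_k\le\chi\|v\|$ for all $v$ and $k$.*

Let $E\subset\mathbb R\setminus\{0\}$ be a finite union of compact intervals of positive length that contains the spectrum of $M$. Let $\alpha$ and $\beta$ be the least and greatest values of $|\lambda|$ on $E$, and set $\kappa=\beta/\alpha$.

We regard $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle. The *gaps* of a compact set $S\subset E$ are the components of $\hat{\mathbb R}\setminus S$. The *central gap* is the one that contains $0$. The complement of the central gap of $E$ is denoted by $E^*$. Thus $\theta\in E^*$ means that $1/\theta$ is in the convex hull of $1/E$.

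Under (S), the square of the norm minimized in (2.1) is $\int|p|^2d\mu$, where $\mu$ is a positive measure on the spectrum. If the minimum is zero, then $r^{k+1}=0$. Otherwise $t^mp_k(1/t)$ is a monic orthogonal polynomial for a measure on $1/E$, and its zeros lie in the convex hull of $1/E$. Hence
$$p_k(\lambda)=\prod_{j=1}^m(1-\lambda/\theta_j),\qquad\theta_j\in E^*. \tag{2.2}$$
We call the $\theta_j$ the roots of $p_k$, allowing $\theta_j=\infty$. Each factor in (2.2) is at most $1+\kappa$ in magnitude on $E$. In the first $D$ cycles we also allow $p_k$ to be an arbitrary polynomial of the form (2.2).

Let $g(z,w)$ be the Green function of the complement of $E$ in the Riemann sphere, see [13]. Set
$$\gamma=g(0,\infty),\qquad\Gamma=\sum_J\ \max_{x\in J}g(0,x),$$
where $J$ runs over the gaps of $E$ other than the central one. Our bound for the convergence factor is
$$R_m(E)=\frac1{\cosh\big(\max(m\gamma-\Gamma,\,0)\big)}. \tag{2.3}$$

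We also need a formula for one cycle when $N=m+1$. It does not require (S). Formulas of this kind are well known, see e.g. [18]. Let $M$ be diagonal with distinct entries $\lambda_0,\dots,\lambda_m$, and let
$$c_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$
Then $p(0)=\sum c_ip(\lambda_i)$ for all $p$ of degree at most $m$. If $s$ has no zero component, the vectors $p(M)s$ with $p\in\mathcal P_m$ therefore form the hyperplane $y^*s'=1$, where $\bar y_i=c_i/s_i$. The point of this hyperplane that is shortest in the inner product with matrix $W$ is
$$s'=\frac{W^{-1}y}{y^*W^{-1}y}. \tag{2.4}$$

## 3. Averages of Residual Polynomials.

Let $S$ be a nonempty compact subset of $E$. A polynomial of the form (2.2) *interlaces* $S$ if it has no root in the central gap of $S$ and at most one root, counted with multiplicity, in every other gap. The first result says that a residual polynomial interlaces every set that carries nearly all of the residual.

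**Lemma 3.1.** *Let $p$, of the form (2.2), minimize $\int p^2d\mu$ over $\mathcal P_m$, where $\mu$ is a finite positive measure on $E$. If $p$ does not interlace $S$, then*
$$\int p^2\,d\mu\le C_0\,\mu(E\setminus S),\qquad C_0=5\kappa^2(1+\kappa)^{2m}.$$

Proof.

If a root $\theta_1$ is in the central gap of $S$, let $e=1$. Otherwise two roots $\theta_1,\theta_2$ lie in one gap, and we let $e=2$. In either case
$$\omega(\lambda)=\prod_{j=1}^e(1/\lambda-1/\theta_j)$$
is nonzero and of one sign on $S$. The quotient $p/\omega$ is a polynomial of degree at most $m$ that vanishes at $0$, so the normal equations give $\int(p^2/\omega)\,d\mu=0$. On $E$ we have $|\omega|\le(2/\alpha)^e$ and $|p^2/\omega|\le\beta^e(1+\kappa)^{2m}$. Hence
$$\int_Sp^2d\mu\le\Big(\frac2\alpha\Big)^e\left|\int_{E\setminus S}\frac{p^2}{\omega}\,d\mu\right|\le4\kappa^2(1+\kappa)^{2m}\mu(E\setminus S).$$
The integral of $p^2$ over $E\setminus S$ is at most $(1+\kappa)^{2m}\mu(E\setminus S)$. ∎

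We call a pair $(S,\nu)$ *admissible* if $\nu$ is a positive measure of mass $m$ on $E^*$, with no mass in the central gap of $S$ and mass at most $1$ in every other gap. Any average of the root counting measures of polynomials that interlace $S$ has these properties. The potential
$$U(z)=\int\log|1-z/\theta|\,d\nu(\theta)$$
is then the average of $\log|p(z)|$.

When $\nu$ comes from a single polynomial and $E$ is an interval, the next theorem follows by counting sign changes, as in the theorem of de la Vallée Poussin. For an average the masses in the gaps are fractions, and that argument is not available.

**Theorem 3.2.** *If $(S,\nu)$ is admissible, then $\inf_SU\le\log R_m(E)$.*

Proof.

Suppose that $U\ge c$ on $S$ for a real number $c$. Then $\nu$ has no point mass in $S$. We must show that $e^c\le R_m(E)$.

*Step 1. The potential on the real line.* In each gap of $S$, move all the mass to the point whose reciprocal is the mean of $1/\theta$ over that gap. For $x\in S$, the function $\log|1-x/\theta|$ is concave in $1/\theta$ on every noncentral gap. So we still have $U\ge c$ on $S$. From now on an *atom* means one of these point masses at a finite point.

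If all the mass is now at $\infty$, then $c\le0$, $m=1$, and $\infty$ is in a noncentral gap of $E$. Then $\Gamma\ge\gamma$ and $R_m(E)=1$, and we are done. So assume that $m'=m-\nu(\{\infty\})$ is positive. The finite part of the support of $\nu$ is bounded, and so $U(z)=m'\log|z|+O(1)$ as $z\to\infty$.

Remove $S$ and the atoms from $\mathbb R$, and let $J$ be one of the remaining intervals. The function $U$ is strictly concave on $J$, up to and including any end point in $S$. It is at least $c$ at such an end point, and it tends to $+\infty$ at an infinite end. At most one end of $J$ is an atom. If neither end is an atom, then $U>c$ on $J$. In particular $0=U(0)>c$. If one end is an atom, the part of $J$ where $U<c$ is an interval next to the atom, and $U'\neq0$ there. In both cases $U=c$ at no more than two points of $J$.

Let $f=e^{U-c}$ on $\mathbb R\setminus E$. Define a measure $\sigma$ on $\hat{\mathbb R}\setminus E$ by placing the mass $\nu(\{\infty\})$ at $\infty$ and the density
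$$\frac{|f'|}{\pi\sqrt{1-f^2}}$$
on the set where $f<1$. Each of the two intervals next to an atom contributes at most $1/2$. So $\sigma$ has mass at most $1$ in each gap of $S$, and none in the central gap. Every gap of $E$ lies in a gap of $S$, and therefore
$$\int g(0,x)\,d\sigma(x)\le\Gamma. \tag{3.1}$$

*Step 2. The conjugate function.* In the upper half plane let
$$F(z)=\int\log(1-z/\theta)\,d\nu(\theta),$$
with the principal logarithm, so that $\operatorname{Re}F=U$. At a real point $x$ that is not an atom, $\operatorname{Im}F$ has the boundary value
$$h(x)=-\pi\nu((0,x))\quad\text{for }x\ge0,\qquad h(x)=\pi\nu((x,0))\quad\text{for }x\le0.$$
The function $h$ is nonincreasing. It is continuous at the points of $S$, constant on each interval $J$, and has jumps of at most $\pi$ at the atoms. Hence the compact set
$$Y=h(S)\cup\{h(-\infty),h(+\infty)\}$$
contains all the values of $h$, and its complement in $[h(+\infty),h(-\infty)]$ consists of intervals of length at most $\pi$. For $\operatorname{Im}z>0$ we have $h(+\infty)<\operatorname{Im}F(z)<h(-\infty)$.

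We claim that
$$\operatorname{Im}z>0\ \text{ and }\ \operatorname{Im}F(z)\in Y\quad\text{imply}\quad U(z)>c. \tag{3.2}$$
In this situation $\operatorname{Im}F(z)=h(x)$ for some $x\in S$. Let $\psi=\arg(z-x)$. For $\theta\ne x$, the number
$$\zeta=\frac{1-z/\theta}{1-x/\theta}=1+\frac{z-x}{x-\theta}$$
lies on the line through $1$ with direction $e^{i\psi}$. On that line $|\zeta|=\sin\psi/\sin(\psi-\arg\zeta)$, so $\log|\zeta|$ is a strictly convex function of $\arg\zeta$. Comparison with the tangent at $\zeta=1$ gives
$$\log|\zeta|\ge\cot\psi\,\arg\zeta,$$
with strict inequality for finite $\theta$. Integrating with respect to $\nu$, we obtain
$$U(z)-U(x)>\cot\psi\,\big(\operatorname{Im}F(z)-h(x)\big)=0.$$
This proves (3.2).

*Step 3. A superharmonic function.* Let $G\ge0$ be the Green function of the complement of $[-1,1]$ with pole at infinity, so that
$$2\cosh G(w)=|w-1|+|w+1|.$$
It is continuous on $\mathbb C$ and harmonic off $[-1,1]$. Its Riesz measure $\Delta G/2\pi$ has the density $1/(\pi\sqrt{1-t^2})$ on $[-1,1]$. Squaring the formula shows that, for fixed $R$, the function $G(Re^{i\phi})$ is even and $\pi$-periodic in $\phi$ and nondecreasing on $[0,\pi/2]$.

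In the upper half plane define
$$d(z)=\operatorname{dist}(\operatorname{Im}F(z),Y)\le\pi/2,\qquad v(z)=G\big(e^{U(z)-c+id(z)}\big).$$
Set $v(\bar z)=v(z)$, and $v=G\circ f$ on $\mathbb R\setminus E$. Then $v$ is continuous on $\mathbb C\setminus E$. Let $\Omega$ be $\mathbb C\setminus E$ with the atoms and the real solutions of $f=1$ removed. These are finitely many points. We show that
$$V(z)=v(z)+\int g(z,x)\,d\sigma(x)-m\,g(z,\infty)$$
is superharmonic on $\Omega$. It is lower semicontinuous, so it suffices to find, near each $z_0\in\Omega$, a harmonic majorant that equals $V$ at $z_0$.

Let $\operatorname{Im}z_0>0$, and let $y_0$ be a point of $Y$ nearest to $\operatorname{Im}F(z_0)$. Near $z_0$ we have
$$v(z)\le G\big(e^{F(z)-c-iy_0}\big), \tag{3.3}$$
with equality at $z_0$. If $d(z_0)<\pi/2$, this follows from the monotonicity of $G$ in $\phi$. If $d(z_0)=\pi/2$, then both of the points $\operatorname{Im}F(z_0)\pm\pi/2$ are in $Y$, and (3.3) is an equality by the symmetries of $G$. The number $e^{F(z_0)-c-iy_0}$ is not real if $d(z_0)>0$, and by (3.2) it exceeds $1$ if $d(z_0)=0$. So the right side of (3.3) is harmonic near $z_0$, as are the other terms of $V$. The lower half plane follows by symmetry.

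Now let $z_0\in\Omega$ be real. Then $f$ extends analytically to a neighborhood of $z_0$, and in the upper half plane the extension is $e^{F-c-ih(z_0)}$. Since $h(z_0)\in Y$, we have $v\le G\circ f$ near $z_0$, with equality at $z_0$. If $f(z_0)>1$, then $G\circ f$ is harmonic and $\sigma$ vanishes near $z_0$. If $f(z_0)<1$, then $f'(z_0)\ne0$, and the Riesz measure of $G\circ f$ near $z_0$ is $\sigma$. In both cases $G\circ f+\int g(\cdot,x)\,d\sigma(x)$ is harmonic near $z_0$, as required.

*Step 4. The minimum principle.* We have $V\ge v-m'g(\cdot,\infty)$. The right side is bounded, because $v(z)=m'\log|z|+O(1)$ at infinity. Its lower limit at each point of $E$ is nonnegative. The remaining boundary points of $\Omega$ are finite in number, so the extended minimum principle [13, section 3.6] gives $V\ge0$ on $\Omega$. At $z=0$, using (3.1), this says that
$$\operatorname{arccosh}(e^{-c})=v(0)\ge m\gamma-\Gamma.$$
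Since $c<0$, it follows that $e^c\le R_m(E)$. ∎

## 4. A Convergence Estimate.

We now state the main result.

**Theorem 4.1.** *Suppose that (S) holds and that the spectrum of $M$ is in $E$. For each $\varepsilon>0$ there is a constant $C$, depending only on $E$, $m$, $D$, and $\varepsilon$, such that the iteration (2.1) satisfies*
$$\|r^k\|\le C\chi^C\big(R_m(E)+\varepsilon\big)^k\|r^0\|$$
*for all $k$ and all $r^0$. In particular, the convergence factor is at most $R_m(E)$.*

The idea of the proof is that the residual polynomials interlace the set $S$ on which the residual is largest. By Theorem 3.2, the components of the residual on $S$ cannot all decrease more slowly than $R_m(E)^k$. The set $S$ changes during the iteration, and we construct a Lyapunov function that follows it.

For use in section 6 we prove a little more. Let $\varphi$ be a continuous real function on $E^*$ such that
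$$\inf_SU\le\int\varphi\,d\nu\qquad\text{for every admissible pair }(S,\nu). \tag{4.1}$$
By Theorem 3.2, the constant $m^{-1}\log R_m(E)$ is such a function. For $p$ of the form (2.2) we write $\varphi(p)=\sum_j\varphi(\theta_j)$.

Divide $E$ into closed intervals $E_1,\dots,E_n$ of positive length, and set
$$u_i(p)=\sum_{j=1}^m\log\max_{\lambda\in E_i}|1-\lambda/\theta_j|.$$
For a given subdivision the $u_i$ are bounded below, and $u_i(p)\le m\log(1+\kappa)$. For a nonempty set of indices $I$, let $S_I=\bigcup_{i\in I}E_i$.

**Lemma 4.2.** *Let $\varphi$ satisfy (4.1) and let $\varepsilon>0$. If the subdivision is fine enough, then for every $I$ there are positive weights $w_i^I$, $i\in I$, with sum $1$, such that*
$$\sum_{i\in I}w^I_iu_i(p)\le\varphi(p)+\varepsilon\qquad\text{whenever $p$ interlaces }S_I.$$

Proof.

Consider the vectors $(u_i(p)-\varphi(p))_{i\in I}$, where $p$ interlaces $S_I$. We show first that, for a fine enough subdivision, every convex combination of these vectors has a component that is at most $\varepsilon/2$.

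If not, there are subdivisions with mesh $\delta_l\to0$ and admissible pairs $(S_l,\nu_l)$ such that
$$\int\log\big(|1-x/\theta|+\delta_l/\alpha\big)\,d\nu_l(\theta)>\int\varphi\,d\nu_l+\varepsilon/2\qquad\text{for all }x\in S_l.$$
Along a subsequence, $S_l\to S$ in the Hausdorff metric and $\nu_l\to\nu$ weakly. A compact arc in a gap of $S$ lies in a gap of $S_l$ for large $l$, and in the central one if it contains $0$. So $(S,\nu)$ is admissible. Each $x\in S$ is a limit of points of $S_l$, and so for each $t>0$
$$\int\log\big(|1-x/\theta|+t\big)\,d\nu(\theta)\ge\int\varphi\,d\nu+\varepsilon/2.$$
Letting $t$ decrease to $0$ contradicts (4.1).

The minimax theorem now gives nonnegative weights that satisfy the conclusion with $\varepsilon/2$. The vectors are bounded, so a small perturbation makes the weights positive. ∎

**Theorem 4.3.** *Suppose that (S) holds, that the spectrum of $M$ is in $E$, and that $\varphi$ satisfies (4.1). For each $\varepsilon>0$ there is a constant $C$, depending only on $E$, $m$, $D$, $\varphi$, and $\varepsilon$, such that*
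$$\|r^k\|\le C\chi^C\exp\Big(2\varepsilon k+\sum_{j<k}\varphi(p_j)\Big)\|r^0\|$$
*as long as $r^k\ne0$.*

Proof.

Let $K=m\log(1+\kappa)+m\max|\varphi|$. We may assume that $\vartheta=\varepsilon/K$ is less than $1$. Take the subdivision and the weights from Lemma 4.2, and let $\eta$ be the smallest of all the weights. Choose $\Lambda\ge K/\vartheta$ so large that $u_i(p)\ge-\Lambda$ for all $i$ and $p$.

Assign each eigenvalue to one interval $E_i$ that contains it, and let $P_i$ be the corresponding spectral projection of $M$. By (S), these projections are orthogonal in all of the inner products. Define
$$\ell_i^0=\log\|r^0\|,\qquad\ell_i^{k+1}=\max\big(\log\|P_ir^{k+1}\|,\ \ell_i^k-\Lambda\big),\qquad L^k=\max_i\ell^k_i.$$
Then $\|P_ir^k\|\le e^{\ell_i^k}$, and hence
$$-\Lambda\le\ell_i^{k+1}-\ell_i^k\le u_i(p_k),\qquad\|r^k\|\le\sqrt n\,e^{L^k}. \tag{4.2}$$

Set
$$H=\log\chi+DK+(D+1)\Lambda+\log(nC_0),\qquad a_1=0,\qquad a_{s+1}=a_s+a_s/\eta+2H.$$
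For $\ell\in\mathbb R^n$ with largest component $L$, define
$$\Phi(\ell)=\max_I\Big(\sum_{i\in I}w_i^I\ell_i+a_{|I|}\Big).$$
Sets with one element show that $\Phi(\ell)\ge L$, and clearly $\Phi(\ell)\le L+a_n$.

A maximizing set $I$ contains every index $j$ with $\ell_j\ge L-H$. To see this, let $s=|I|$. Since $\Phi(\ell)\ge L$, each $i\in I$ has $\ell_i\ge L-a_s/\eta$. If $j$ were missing from $I$, the set $I\cup\{j\}$ would give at least
$$L-\max(a_s/\eta,H)+a_{s+1}>L+a_s\ge\Phi(\ell),$$
which is impossible.

The Lyapunov function is $\Psi^k=(1-\vartheta)\Phi(\ell^k)+\vartheta L^k$. By (4.2), neither $\Phi(\ell^k)$ nor $L^k$ increases by more than $m\log(1+\kappa)\le\varphi(p_k)+K$ in one cycle. We show that for $k\ge D$
$$\Psi^{k+1}-\Psi^k\le\varphi(p_k)+2\varepsilon. \tag{4.3}$$

If $L^{k+1}=L^k-\Lambda$, then $\Psi^{k+1}-\Psi^k\le m\log(1+\kappa)-\vartheta\Lambda\le\varphi(p_k)$.

Otherwise $L^{k+1}>L^k-\Lambda$. Then $L^{k+1}=\log\|P_ir^{k+1}\|$ for some $i$, and so $\|r^{k+1}\|\ge e^{L^{k+1}}$. Let $j=k-d_k$, and let $\mu$ be the spectral measure of $r^j$ in the inner product of cycle $k$. The vector $r^{k+1}$ is obtained from $p_k(M)r^j$ by applying at most $D$ polynomials of the form (2.2). Therefore
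$$\int p_k^2\,d\mu=\|p_k(M)r^j\|_k^2\ge e^{2(L^{k+1}-DK)}.$$
Let $I$ be a maximizing set for $\Phi(\ell^{k+1})$. For $i\notin I$ we have $\ell_i^j\le\ell_i^{k+1}+(D+1)\Lambda\le L^{k+1}-H+(D+1)\Lambda$. By the choice of $H$,
$$C_0\,\mu(E\setminus S_I)\le C_0\chi^2\sum_{i\notin I}e^{2\ell_i^j}<e^{2(L^{k+1}-DK)}.$$
Lemma 3.1 now shows that $p_k$ interlaces $S_I$. By (4.2) and Lemma 4.2,
$$\Phi(\ell^{k+1})-\Phi(\ell^k)\le\sum_{i\in I}w_i^I(\ell_i^{k+1}-\ell_i^k)\le\varphi(p_k)+\varepsilon.$$
Together with $L^{k+1}-L^k\le\varphi(p_k)+K$ and $\vartheta K=\varepsilon$, this gives (4.3).

Summing over the cycles, we obtain
$$L^k\le\Psi^k\le\log\|r^0\|+a_n+DK+2\varepsilon k+\sum_{j<k}\varphi(p_j).$$
The number $a_n$ is a multiple of $H$ by a factor that does not depend on $\chi$. The estimate follows from (4.2). ∎

Theorem 4.1 follows from Theorem 4.3 by taking $\varphi=m^{-1}\log R_m(E)$ and a smaller $\varepsilon$.

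No polynomial in $\mathcal P_m$ has maximum magnitude less than $e^{-m\gamma}$ on $E$, by the Bernstein-Walsh inequality. Since $R_m(E)\le2e^\Gamma e^{-m\gamma}$, our bound exceeds the minimax bound on $E$ by at most the factor $2e^\Gamma$, for all $m$. The same factor occurs in the estimate of [1] for the minimax polynomial itself.

## 5. Special Cases.

In this section we evaluate $R_m(E)$ for the two most common sets, and then consider a method with a delay.

**Theorem 5.1.** *If (S) holds and the spectrum of $M$ is in $[\alpha,\beta]$, where $0<\alpha<\beta$, then the convergence factor of (2.1) is at most*
$$T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}.$$
*This value is attained by some $M$ and $r^0$ for every $m$, $\kappa$, and choice of delays.*

Proof.

The interval has only its central gap, so $\Gamma=0$. Also $\cosh\gamma=(\kappa+1)/(\kappa-1)$, and Theorem 4.1 gives the bound.

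For equality, let $M$ be diagonal, with entries $\lambda_0<\dots<\lambda_m$ at the extreme points of the Chebyshev polynomial for $[\alpha,\beta]$. The $c_i$ alternate in sign, and so $\sum|c_i|=T_m((\kappa+1)/(\kappa-1))$. Use the Euclidean inner product and $r^0_i=|c_i|^{1/2}$. By (2.4), $|p_0(\lambda_i)|=1/\sum|c_j|$ for each $i$. So the ratios of the $|r_i|$ are preserved, and every cycle produces the same polynomial. ∎

**Theorem 5.2.** *If (S) holds and the spectrum of $M$ is in $[-\beta,-\alpha]\cup[\alpha,\beta]$, where $0<\alpha<\beta$, then the convergence factor of (2.1) is at most*
$$\Big[\cosh\Big(\frac{m-1}2\log\frac{\kappa+1}{\kappa-1}\Big)\Big]^{-1}.$$
*In particular, the iteration converges for all $m\ge2$. The bound is attained for odd $m\ge3$.*

Proof.

We have $g(0,z)=\frac12\tilde g(0,z^2)$, where $\tilde g$ is the Green function for $[\alpha^2,\beta^2]$. On the one noncentral gap this is largest at $\infty$. So $\Gamma=\gamma=\frac12\log((\kappa+1)/(\kappa-1))$.

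For $m=2l+1$, take as eigenvalues the square roots, of both signs, of the $l+1$ Chebyshev extreme points for $[\alpha^2,\beta^2]$. Each $c_i$ is half of the corresponding coefficient for those $l+1$ points. Hence $\sum|c_i|=\cosh(2l\gamma)$, and the preceding argument applies. ∎

The limited memory steepest descent method [7] minimizes a quadratic with positive definite Hessian $A$ by sweeps of $m$ gradient steps. In its basic form, without line searches, the step lengths are the reciprocals of the Ritz values of $A$ on the span of the $m$ gradients of the preceding sweep. If those gradients are dependent, their span is invariant and its Ritz values end the iteration. For $m=1$ this is the Barzilai-Borwein method.

**Theorem 5.3.** *Let $A$ be symmetric with spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$, and let the steps of the first sweep be in $[1/\beta,1/\alpha]$. Then the convergence factor per sweep of basic limited memory steepest descent is at most $T_m((\kappa+1)/(\kappa-1))^{-1}$. This bound is sharp.*

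Proof.

Let $r^k$ be the gradient at the start of sweep $k$. The gradients of that sweep span the Krylov space generated by $r^k,\dots,A^{m-1}r^k$. The Ritz values on this space are the roots of the conjugate gradient polynomial, which minimizes $p(A)r^k$ in the inner product with matrix $A^{-1}$. So the method is (2.1) with this inner product and $d_k=1$ for $k\ge1$, and Theorem 5.1 applies. ∎

For $m^2$ small compared with $\kappa$ this factor is about $1-2m^2/\kappa$. Thus the worst asymptotic rate per gradient step improves in proportion to the memory $m$.

## 6. Alternating Left and Right Preconditioning.

Following [17], for real matrices let
$$\mathcal V_m(M)=\{v:(v,M^jv)=0\ \text{ for }\ 1\le j\le m\}.$$
A right cycle makes no change when $r\in\mathcal V_m(AB^{-1})$. A left cycle acts on the preconditioned residual, so both cycles make no change when
$$r\in\mathcal V_m(AB^{-1})\quad\text{and}\quad B^{-1}r\in\mathcal V_m(B^{-1}A). \tag{6.1}$$
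In [17] the two conditions are imposed on the same vector. The factor $B^{-1}$ is the correction mentioned in the introduction.

The hypothesis of the next theorem holds, for example, when $A$ and $B$ are symmetric and commute.

**Theorem 6.1.** *Let $A$ and $B$ be real and nonsingular. Suppose that $AB^{-1}$ and $B^{-1}A$ are symmetric, with spectrum in $E$. Then left and right cycles of GMRES(m), taken in any order, satisfy*
$$\|r^k\|\le C\operatorname{cond}(B)^C\big(R_m(E)+\varepsilon\big)^k\|r^0\|,$$
*where $C$ depends only on $E$, $m$, and $\varepsilon>0$. Strict alternation converges for all initial vectors if and only if (6.1) has no nonzero solution.*

Proof.

Assumption (S) holds for the norms $\|r\|$ and $\|B\|\,\|B^{-1}r\|$, with $\chi=\operatorname{cond}(B)$. So the estimate is Theorem 4.1.

A nonzero solution of (6.1) clearly prevents convergence. For $m\ge2$ the iteration converges by Theorem 5.2, and so there is no such solution. It remains to prove convergence for $m=1$ when (6.1) has no nonzero solution.

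We first show that for $m=1$ the function
$$\varphi(\theta)=-\frac{\alpha^2}{2(1+\kappa)^2\theta^2}$$
satisfies (4.1). Let $(S,\nu)$ be admissible and let $\theta$ be in the support of $\nu$. If $S$ lies on one side of the origin, let $x$ be its point nearest to $0$. Then $0<x/\theta\le1$, and
$$\log(1-x/\theta)\le-(x/\theta)^2\le\varphi(\theta).$$
Otherwise let $x_-<0<x_+$ be the ends of the central gap, and choose positive weights with sum $1$ such that $w_-x_-+w_+x_+=0$. We have $-\kappa\le x_\pm/\theta\le1$, and on this range $\log(1-t)\le-t-t^2/(2(1+\kappa)^2)$. Hence
$$w_-\log(1-x_-/\theta)+w_+\log(1-x_+/\theta)\le\varphi(\theta).$$
In either case, integration with respect to $\nu$ gives (4.1).

The step lengths $1/\theta$ of the left and the right cycle are continuous functions of the direction of $r$. By hypothesis they never vanish together, and a step of length zero leaves $r$ unchanged. By compactness there is a $\delta>0$ such that $\varphi(p_k)+\varphi(p_{k+1})\le-\delta$ for any two successive cycles. Theorem 4.3 with $\varepsilon<\delta/4$ now gives geometric convergence. ∎

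For instance, with $A=\operatorname{diag}(1,-2)$ and $B=\operatorname{diag}(1,2)$, GMRES(1) can stall on either side, but its alternation always converges.

The motivation in [17] was that a pair of cycles involves $2m$ conditions. The next result shows that, for commuting normal matrices, the minimax bound for degree $2m$ limits what alternation can gain.

**Theorem 6.2.** *Let $A$ and $B$ be nonsingular commuting normal matrices, and let*
$$\rho=\min_{p\in\mathcal P_{2m}}\|p(AB^{-1})\|.$$
*Then there is a nonzero $r^0\in\mathbb C^N$ for which strict alternation gives $\|r^{2k}\|\ge\rho^k\|r^0\|$ for all $k$.*

Proof.

We may assume $\rho>0$, so that $AB^{-1}$ has $n>2m$ distinct eigenvalues $\lambda_i$. For each of them choose a common unit eigenvector of $A$ and $B$, and take $r$ in the span of these vectors. The polynomials $p$ and $q$ of two successive cycles depend only on the weights $t_i=|r_i|^2/\|r\|^2$. When all the $t_i$ are positive, $p$ and $q$ are unique and depend continuously on $t$. They are also uniformly bounded, since by Fejér's theorem the reciprocals of their roots lie in the convex hull of the $1/\lambda_i$.

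Let $z_i=|p(\lambda_i)q(\lambda_i)|^2$ and $Z=\sum t_iz_i>0$. For $0<\delta<1$, the map
$$t_i\mapsto(1-\delta)\,t_iz_i/Z+\delta/n$$
takes the simplex $\{t_i\ge\delta/n,\ \sum t_i=1\}$ into itself. It has a fixed point by Brouwer's theorem, and there $(1-\delta)z_i\le Z$ for all $i$.

Let $\delta\to0$ along a sequence for which $t$, $p$, and $q$ converge. In the limit $Z\ge\max z_i\ge\rho^2$ and $t_iz_i=t_iZ$, and $p$ and $q$ still satisfy the normal equations. For a residual with the limiting weights, a pair of cycles therefore multiplies every $|r_i|$ by $\sqrt Z$, and leaves the weights unchanged. ∎

## 7. Examples.

We give two examples with $N=m+1$, the smallest order for which one cycle need not solve the system. In the first, alternation cures stalling. In the second it destroys convergence.

**Example 1.**

Let $P$ be the cyclic permutation matrix of order $m+1$, as in the first example of [17]. Let $B$ be a nonsingular circulant with $\operatorname{cond}(B)>1$, and let $A=PB$. Then $AB^{-1}=B^{-1}A=P$, and GMRES(m) can stall on either side.

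Use the Fourier basis, and let $b_i$ be the eigenvalues of $B$. If a component of $r^0$ is zero, one cycle solves the system. Otherwise (2.4) shows that a right cycle followed by a left cycle multiplies $|r_i|$ by $|b_i|^2$, up to a factor common to all $i$. After $k$ such pairs, the component with the smallest $|b_i|$ satisfies $|r_i|/\|r\|=O(\operatorname{cond}(B)^{-2k})$.

Again by (2.4), a right cycle multiplies $\|r\|$ by at most $|r_i|/(|c_i|\,\|r\|)$. A left cycle multiplies it by at most $\operatorname{cond}(B)$. So, with $C$ depending on $B$ and $r^0$,
$$\|r^{2k}\|\le C^k\operatorname{cond}(B)^{-k^2}\|r^0\|.$$
Alternation thus converges superlinearly for every initial vector. On the other hand, for a cyclic permutation of order greater than $2m$ we have $\rho=1$ in Theorem 6.2. No circulant $B$ then gives convergence for all complex initial vectors.

**Example 2.**

Here $A$ and $B$ are symmetric and positive definite but do not commute.

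**Theorem 7.1.** *Let $m\ge3$, $0<\varepsilon\le1/2$, and $K>1$. There are real symmetric positive definite matrices $A$ and $B$ of order $m+1$ with the following properties.*

1. *The eigenvalues of $B^{-1}A$ are in $[1,1+\varepsilon]$.*
2. *For every residual, a right cycle of GMRES(m) multiplies $\|r\|$ by at most $\varepsilon$, and a left cycle multiplies $\|B^{-1}r\|$ by at most $\varepsilon$.*
3. *If $r^0$ is a standard Gaussian vector, then with probability at least $1-\varepsilon$ strict alternation, begun on either side, gives $\liminf\|r^k\|^{1/k}\ge K$.*

Proof.

*The spectrum.* Let $\Delta$ be diagonal with entries $\lambda_i=1+i\varepsilon/m$ for $0\le i\le m$. We shall take $A=B^{1/2}\Delta B^{1/2}$, which gives property 1. In the variable $s=B^{-1/2}r$, a cycle replaces $s$ by $p(\Delta)s$. The inner product has the matrix $B$ in a right cycle and $B^{-1}$ in a left cycle.

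The coefficient $c_i$ has the sign $(-1)^i$, its magnitude is proportional to $\binom mi/\lambda_i$, and $c_0\ge\varepsilon^{-m}$.

*The preconditioner.* Divide the indices into two classes, even and odd. Each has at least two members. In a given class let $j$ be an index with the smallest $|c_j|$, and let $c'$ be the sum of the other $c_i$. Then $c'/c_j>1$. This is clear for a class with three or more members. The classes with two members occur for $m=3$ and $m=4$, and their two magnitudes are different.

As $t$ increases from $1$ to $c'/c_j$, the product $(c'-c_jt)(c'-c_j/t)$ decreases from a positive value to $0$. Fix a positive $\delta\le1/(4K)$ so small that the product takes the value $\delta^2$ in each class. With the corresponding $t$, and with $\omega=\delta/(c'-c_jt)$, set $t_j=-t\omega$ and set $t_i=\omega$ for the rest of the class. The $t_i$ have both signs in each class. So there are nonzero numbers $u_i$ with $\sum t_iu_i^2=0$ over each class. With $v_i=t_iu_i$ we then have, for sums over either class,
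$$\sum u_iv_i=0,\qquad\sum c_i\frac{v_i}{u_i}=\sum c_i\frac{u_i}{v_i}=\delta. \tag{7.1}$$

Let $Q_L$ be the $(m+1)\times2$ matrix whose columns are obtained from $u$ by keeping, respectively, the components of even and of odd index and setting the others to zero. Form $Q_R$ from $v$ in the same way. The four columns are orthogonal. Let $\Pi$ be the orthogonal projection on the complement of their span, and set
$$\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad G_L=Q_L\Sigma Q_L^T,\qquad G_R=Q_R\Sigma Q_R^T.$$
For $\tau>0$ define
$$B=\tau^{-1}G_L+\Pi+\tau G_R^+,\qquad\text{so that}\qquad B^{-1}=\tau^{-1}G_R+\Pi+\tau G_L^+,$$
where $+$ denotes the pseudoinverse.

*Each side by itself.* Let $B_0$ be defined like $B$, with $\sqrt3\,I$ in place of $\Sigma$. Then $B_0/\sqrt3\le B\le\sqrt3B_0$, and $B_0$ commutes with $J=\operatorname{diag}((-1)^i)$. Hence $J$ has norm at most $\sqrt3$ in the inner products with matrices $B$ and $B^{-1}$. The interpolating polynomial with $p(\Delta)=J/\sum|c_i|$ belongs to $\mathcal P_m$. For this polynomial, $p(\Delta)$ has norm at most $\sqrt3\,\varepsilon^m\le\varepsilon$ in both inner products. This proves property 2 for every $\tau$.

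*The alternation.* In (2.4) we may take $W^{-1}=\tau B^{-1}$ for a right cycle and $W^{-1}=\tau B$ for a left cycle. These are polynomials in $\tau$, equal to $G_R$ and $G_L$ at $\tau=0$. The two cycle maps are homogeneous of degree one in $s$. They are smooth in $(s,\tau)$, including at $\tau=0$, wherever the components of $s$ and the denominator in (2.4) are nonzero.

Let $\tau=0$, and let $\xi\in\mathbb R^2$ have nonzero components. By (7.1), a right cycle takes $Q_L\xi$ to $Q_RT(\xi)$, and a left cycle takes $Q_R\xi$ to $Q_LT(\xi)$, where
$$T(\xi)=\frac{\Sigma\eta}{\delta\,\eta^T\Sigma\eta},\qquad\eta=(1/\xi_1,\ 1/\xi_2)^T.$$
The vector $T(\xi)$ is parallel to
$$\begin{pmatrix}1&2\\2&1\end{pmatrix}\xi,$$
and this matrix has the eigenvalues $3$ and $-1$. So, except for $\xi$ on countably many lines, all the iterates under $T$ are defined and their directions tend to that of $e=(1,1)^T$. Moreover $T(e)=e/(2\delta)$.

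Let $F_\tau$ be a right cycle followed by a left cycle, and let $s_*=Q_Le$. Then $F_0(s_*)=s_*/(2\delta)^2$. The values of $F_0$ lie in the range of $Q_L$. So the derivative at $s_*$ of the induced map on projective space has the eigenvalue $1/9$, and its other eigenvalues are zero. Hence the direction of $s_*$ has arbitrarily small compact neighborhoods that $F_0$ maps into their interiors. Fix a small one, $\mathcal N$. For all small $\tau$, the map $F_\tau$ takes $\mathcal N$ into itself and satisfies
$$\|F_\tau(s)\|\ge(4\delta)^{-2}\|s\|\ge K^2\|s\|$$
for directions in $\mathcal N$. On $\mathcal N$ the first of the two cycles changes $\|s\|$ by a factor bounded away from zero. For fixed $\tau>0$ the norms of $s$ and $r$ are equivalent. Therefore $\liminf\|r^k\|^{1/k}\ge K$ for every orbit that is in $\mathcal N$ before some right cycle.

Finally, $s^0$ is parallel to $(\tau B^{-1})^{1/2}r^0$. As $\tau\to0$ this vector tends to $G_R^{1/2}r^0=Q_R\xi$, where $\xi$ is Gaussian with covariance $\Sigma$. Suppose that the first cycle is on the left. For almost every $r^0$, the orbit for $\tau=0$ reaches the interior of $\mathcal N$ after finitely many cycles, the last of them a left cycle. By continuity the same is true for all sufficiently small $\tau$.

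If the first cycle is on the right, then for $\tau=0$ it takes $Q_R\xi$ to a multiple of $Q_R\Sigma\,(c_{\rm even}\xi_2,\ c_{\rm odd}\xi_1)^T$. Here $c_{\rm even}$ and $c_{\rm odd}$ are the nonzero sums of the $c_i$ over the two classes. This is an invertible linear change of $\xi$, and the same argument applies. By Fatou's lemma, the probability in property 3 tends to $1$ as $\tau\to0$. ∎

By property 2, both $\mathcal V_m(AB^{-1})$ and $\mathcal V_m(B^{-1}A)$ contain only the zero vector. So the example contradicts the estimate and the criterion in section 7 of [17], whether or not the criterion is corrected as in (6.1).

## 8. Conclusions.

For a self-adjoint problem with spectrum in a positive interval, bounded delays and changes among uniformly equivalent inner products that preserve self-adjointness do not increase the worst convergence factor of GMRES(m). Theorem 4.1 extends the bound to spectra in several intervals. It gives the sharp factor for basic limited memory steepest descent on quadratics. When both preconditioned matrices are symmetric, the same analysis gives a necessary and sufficient condition for the convergence of alternating left and right preconditioning.

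Without that symmetry, and for $m\ge3$, no rate of convergence of the two sides separately is enough to make alternation safe. We have not determined whether it is safe when both preconditioned matrices have positive definite symmetric part. An explicit value for the constant in Theorem 4.1, which bounds the transient growth of the residual, also remains to be found.
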